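\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{A Short Proof that Gradient Descent\\ Learns Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hardt, Ma and Recht that projected stochastic gradient descent learns acquiescent linear dynamical systems. The expectation of the loss that the algorithm differentiates is itself weakly quasi-convex, and it bounds the second moment of the stochastic gradient. This removes the surrogate objective, the bias estimates and the long variance computation of the original proof. The resulting bounds are slightly stronger and do not depend on the stability margin.
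\end{abstract}

\section{Introduction}

Recurrent models are trained by gradient descent even though their losses are not convex. The simplest setting in which to ask why this works is the linear system
\begin{equation}\label{eq:model}
h_{t+1}=Ah_t+Bx_t,\qquad y_t=Ch_t+Dx_t+\xi_t,
\end{equation}
with scalar input $x_t$, scalar output $y_t$, hidden state $h_t\in\R^n$ and noise $\xi_t$ of variance $\sigma^2$. A learner sees $N$ input-output sequences of length $T$, each started from an unknown state. It fits a model of the same form, and is judged by its population risk $f$, the mean squared prediction error on a fresh sequence.

Hardt, Ma and Recht~\cite{HMR} showed that projected stochastic gradient descent succeeds when the system is \emph{acquiescent}. Roughly, this means that the reversed characteristic polynomial of $A$ maps a circle of radius $1/\alpha\ge1$ into the wedge $\Re z>|\Im z|$. Their main result \cite[Theorem~5.1 and Corollary~5.2]{HMR} bounds the expected excess risk, for $T\ge\Omega(n+1/(1-\alpha))$, by
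\begin{equation}\label{eq:HMR}
O\bigg(\frac{n^2}{N}+\sqrt{\frac{n^5+\sigma^2n^3}{TN}}\bigg),
\end{equation}
and removes the first term by cutting the sequences into blocks. Their constants are polynomial in $1/(1-\alpha)$.

\subsection{Our results}

We prove both statements, for the same algorithms, by a much shorter argument.

\begin{theorem}[Informal]
For an acquiescent system, $T\ge4n$ and initial states of norm $O(n)$, projected stochastic gradient descent has expected excess risk
\[
O\bigg(\frac{n^2}{N}+\sqrt{\frac{n^5+\sigma^2n^2}{TN}}\bigg),
\]
with constants independent of $\alpha$. Cutting long sequences into blocks removes the first term.
\end{theorem}

The formal statements, Theorem~\ref{thm:main} and Corollary~\ref{cor:blocks}, allow initial states of any size. The proof also settles two points left open in~\cite{HMR}. First, that paper neglects an exponentially small bias in the gradient, which limits it to inverse polynomial accuracy. Here there is no bias. Second, its variance bound uses that the learned $C$ has norm at most $1$, which the algorithm does not enforce. We treat the algorithm as stated.

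\subsection{Related work}

The only earlier proof of~\eqref{eq:HMR} that we know is the original one. Weak quasi-convexity, now usually called quasar-convexity, has since been studied in general \cite{HSS,GSL,FXW,MR}, but these works quote~\cite{HMR} for the facts about linear systems. The closest is by Gower, Sebbouh and Loizou~\cite{GSL}. They analyze stochastic gradient descent when the second moment of the gradient is bounded in terms of the excess loss, an idea also familiar from smooth convex learning~\cite{SST}. We use a condition of this kind. For linear systems they deduce it from the variance bound of~\cite{HMR}, whereas we verify it directly. Another line of work estimates the impulse response by convex regression, treating the effect of the old state as noise, as we do \cite{OO,RH}. It concerns different algorithms.

The algebraic identity~\eqref{eq:identity} is the one behind \cite[Lemma~3.3]{HMR}, and has antecedents in \cite{SS,BGMA}. Lemma~\ref{lem:passive} is a case of the classical fact that a causal positive real filter is passive on every finite horizon~\cite{DV}. Positive real conditions have been used in recursive identification since Landau~\cite{Landau} and Ljung~\cite{Ljung}. Our potential function rests on the standard fact that a minimum of supermartingales is a supermartingale; see~\cite{ZHCX} for a different piecewise potential for stochastic gradient descent. None of these works is used as a black box.

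\subsection{Proof overview}

The algorithm differentiates the squared error over the last three quarters of a sequence. Let $L$ be the expectation of this loss, minus its minimum. The proof in~\cite{HMR} replaces $L$ by an infinite-horizon risk that has a Fourier representation. It must then bound the bias of the gradient, the smoothness of that risk and, in a four-case computation, the variance of the gradient. We work with $L$ throughout.

\begin{enumerate}
\item A model is a lower triangular Toeplitz matrix. Positivity of such matrices passes to every prefix of a sequence, so $L$ is exactly weakly quasi-convex (Section~\ref{sec:risk}).
\item The initial state adds only a constant to the expected loss, so the gradient is unbiased. By Cauchy--Schwarz its second moment is $O(n^2)L$ plus a noise term of order $1/T$ (Section~\ref{sec:learn}). A multiple of $L$ is absorbed by the progress of the step, so no variance has to be computed.
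\item The usual potential argument finishes the proof. To handle the unconstrained parameters we take the minimum of two quadratic potentials (Section~\ref{sec:sgd}).
\end{enumerate}

\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Models.}
As in~\cite{HMR}, systems are in controllable canonical form. That is, the state is $h_t=(v_{t-n},\dots,v_{t-1})$ and~\eqref{eq:model} reads
\begin{equation}\label{eq:canonical}
v_t+\sum_{j=1}^n a_jv_{t-j}=x_t,\qquad y_t=\sum_{j=1}^n c_jv_{t-j}+dx_t+\xi_t,
\end{equation}
where $C=(c_n,\dots,c_1)$ and $D=d$. The parameters are $\theta=(a,b)$ with $b=(c,d)\in\R^{n+1}$, and a star marks the true system. Put $q_a(z)=1+\sum_ja_jz^j$ and $c(z)=\sum_jc_jz^j$. Let $S$ be the $T\times T$ delay matrix, $Su=(0,u_1,\dots,u_{T-1})$. Started from the zero state, the model maps $x\in\R^T$ to $M(\theta)x$, where
\[
M(\theta)=dI+c(S)Q^{-1},\qquad Q=q_a(S).
\]
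These matrices are lower triangular and commute with each other. A sample with initial state $h$ is
\[
y=M(\theta^*)x+w+\xi,\qquad w_t=CA^{t-1}h,
\]
where $A$ and $C$ belong to the true system. We call $w$ the \emph{transient}. The population risk credits the model with the correct transient, as in \cite[Lemma~3.5]{HMR}:
\[
f(\theta)=\tfrac1T\,\E\|M(\theta)x+w-y\|^2 .
\]

\paragraph{Samples.}
In each sample the inputs $x_t$ are pairwise independent, with mean $0$, variance $1$ and $\E x_t^4\le\kappa$. (The proof in~\cite{HMR} uses full independence and a bounded fourth moment; see Lemma~C.3 there.) The $\xi_t$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, and independent of $x$. The pair $(x,\xi)$ is independent of the past, by which we mean the sample's initial state together with all earlier samples. We measure the initial states by the average energy of the transients after time $s$,
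\[
W_s=\frac1N\sum_{k=1}^N\ \sum_{s<t\le T}\E\big(w_t^{(k)}\big)^2 .
\]

\paragraph{Acquiescence.}
Fix $\tau_0,\tau_1,\tau_2>0$ and $0<\alpha\le1$, and define the closed convex sets
\begin{align*}
\cC&=\{z\in\mathbb C:\ \Re z\ge(1+\tau_0)|\Im z|,\ \ \tau_1\le\Re z\le\tau_2\},\\
\cB_\alpha&=\{a\in\R^n:\ q_a(z)\in\cC\text{ whenever }|z|=1/\alpha\},\qquad
\cK=\cB_\alpha\times\R^{n+1}.
\end{align*}
We assume throughout that the true system is \emph{$\alpha$-acquiescent}, meaning $a^*\in\cB_\alpha$. We will use the constants
\[
\lambda=\max\{2,\,2\tau_2,\,1/\tau_1\},\qquad
\tau=\frac{\tau_0}{(1+\tau_0)\lambda^4}<1,\qquad
R=\lambda^2(1+\|b^*\|).
\]
The notation $O(\cdot)$ hides polynomial factors in $1/\tau_0$, $1/\tau_1$, $\tau_2$, $\kappa$ and $\|b^*\|$. In~\cite{HMR}, $\|C\|\le1$ and $D$ is bounded, so $\|b^*\|$ is a constant. Norms are Euclidean for vectors and spectral for matrices.

\section{Gradient descent with a partial projection}\label{sec:sgd}

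The projection $\Pi_\cK$ acts on $a$ and leaves $b$ free, while the gradient in $a$ grows with $\|b\|$. The following proposition therefore asks for a bound on that part of the gradient only when $b$ is small.

\begin{proposition}\label{prop:sgd}
Let $L\ge0$ be differentiable, and suppose that every $\theta=(a,b)\in\cK$ satisfies
\begin{enumerate}
\item[(i)] $\|(a,0)-\theta^*\|\le R$;
\item[(ii)] $\ip{\nabla L(\theta),\theta-\theta^*}\ge\tau L(\theta)$ \quad(weak quasi-convexity);
\item[(iii)] $\ip{\nabla_bL(\theta),b}\ge L(\theta)$ if $\|b\|\ge R$.
\end{enumerate}
Let $\theta_{k+1}=\Pi_\cK(\theta_k-\eta g_k)$, where $\theta_1\in\cK$ and $\|b_1\|\le R$. Suppose that $\theta_k$ and $\nu_k\ge0$ are adapted to a filtration $(\cF_k)$, that $\E[g_k\mid\cF_k]=\nabla L(\theta_k)$, and that
\begin{equation}\label{eq:growth}
\E\big[\|g_k\|^2\mid\cF_k\big]\le\Gamma\,(L(\theta_k)+\nu_k).
\end{equation}
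When $\|b_k\|>11R$, we require~\eqref{eq:growth} only for the $b$-part of $g_k$. If $\frac1N\sum_{k\le N}\E\nu_k\le\bar\nu$, then the learning rate $\eta=\min\{\tau/(2\Gamma),\,R/\sqrt{\Gamma\bar\nu N}\}$ gives
\[
\frac1N\sum_{k=1}^N\E L(\theta_k)\le\frac{16\,\Gamma R^2}{\tau^2N}+\frac{10R}{\tau}\sqrt{\frac{\Gamma\bar\nu}{N}} .
\]
\end{proposition}

\begin{proof}
Let $V=\min\{V_1,V_2\}$, where $V_1(\theta)=\|\theta-\theta^*\|^2$ and $V_2(\theta)=\frac12\|b\|^2+4R^2$. We claim that
\begin{equation}\label{eq:drift}
\E[V(\theta_{k+1})\mid\cF_k]\le V(\theta_k)-\eta\tau L(\theta_k)+\eta^2\Gamma\,(L(\theta_k)+\nu_k).
\end{equation}
It suffices to prove this for whichever of $V_1,V_2$ is smaller at $\theta_k$. By (i), the numbers $\|\theta_k-\theta^*\|$ and $\|b_k\|$ differ by at most $R$.

If $V_1\le V_2$, then $\|b_k\|-R\le\|b_k\|/\sqrt2+2R$, so $\|b_k\|\le11R$. Since $\theta^*\in\cK$, we have $V_1(\theta_{k+1})\le\|\theta_k-\theta^*-\eta g_k\|^2$. Expand the square and use (ii) and~\eqref{eq:growth}.

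If $V_2<V_1$, then $2R<\|b_k\|+R$, so $\|b_k\|>R$. Writing $g_{k,b}$ for the $b$-part of $g_k$, we have $V_2(\theta_{k+1})=\frac12\|b_k-\eta g_{k,b}\|^2+4R^2$. Expand the square and use (iii) and~\eqref{eq:growth}.

Now sum~\eqref{eq:drift} over $k$. Since $\eta\Gamma\le\tau/2$, $V\ge0$ and $V(\theta_1)\le4R^2$, we get
$\frac{\eta\tau}{2}\sum_k\E L(\theta_k)\le4R^2+\eta^2\Gamma\bar\nu N$. Substituting $\eta$ gives the result.
\end{proof}

\section{Population risk in time domain}\label{sec:risk}

In this section we define $L$ and verify (i)--(iii). For $t\le T$, write $\ip{u,v}_t=\sum_{s\le t}u_sv_s$ and $\|u\|_t^2=\ip{u,u}_t$.

\subsection{Passivity on every prefix}

Acquiescence enters the analysis through one lemma, which holds for $S$ of any size.

\begin{lemma}\label{lem:passive}
Let $a,a'\in\cB_\alpha$, $Q=q_a(S)$ and $Q'=q_{a'}(S)$. For all $u\in\R^T$ and $t\le T$,
\[
\lambda^{-1}\|u\|_t\le\|Qu\|_t\le\lambda\|u\|_t,
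\qquad
\ip{u,Q'Q^{-1}u}_t\ge\tau\|u\|_t^2 .
\]
\end{lemma}

\begin{proof}
The matrices are lower triangular, and their leading $t\times t$ blocks are the corresponding matrices for horizon $t$. So we may assume $t=T$.

The set $\cC$ is an intersection of half-planes. By the maximum principle for harmonic functions, $q=q_a$ and $q'=q_{a'}$ therefore map the whole disk $|z|\le1/\alpha$ into $\cC$. On that disk $\lambda^{-1}\le\Re q\le|q|\le\lambda$, the same holds for $q'$, and
\[
\Re\frac{q'}{q}=\frac{\Re q'\,\Re q+\Im q'\,\Im q}{|q|^2}
\ge\Big(1-\frac1{(1+\tau_0)^2}\Big)\frac{\Re q'\,\Re q}{|q|^2}\ge\tau .
\]
Let $\varphi(z)=\sum_{j\ge0}\varphi_jz^j$ be any of $q$, $1/q$ and $q'/q$, and write $u(z)=\sum_su_sz^s$. For $z$ uniform on the unit circle,
\[
\ip{u,\varphi(S)v}=\sum_{s'\le s}u_s\,\varphi_{s-s'}\,v_{s'}=\E_z\big[\,\overline{u(z)}\,\varphi(z)\,v(z)\big].
\]
Since $\E_z|u(z)|^2=\|u\|^2$, it follows that $\|\varphi(S)\|\le\max|\varphi|$ and $\ip{u,\varphi(S)u}\ge(\min\Re\varphi)\|u\|^2$, with the extrema taken over the circle. Apply the first inequality to $q$ and $1/q$, and the second to $q'/q$.
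\end{proof}

\subsection{Quasi-convexity of the training risk}

Assume $T\ge4n$. The algorithm uses the outputs in the window $\cT=\{t:T/4<t\le T\}$, which has $m\ge3T/4$ elements. Let $r(\theta)=M(\theta)e_1$ be the impulse response, and define
\[
\Delta=M(\theta)-M(\theta^*),\qquad \delta=r(\theta)-r(\theta^*),\qquad
L(\theta)=\frac1m\sum_{t\in\cT}\|\delta\|_t^2 .
\]
Row $t$ of $\Delta$ is $(\delta_t,\dots,\delta_1,0,\dots,0)$, so $\E(\Delta x)_t^2=\|\delta\|_t^2$. This is nondecreasing in $t$, and hence
\begin{equation}\label{eq:fL}
f(\theta)-f(\theta^*)=\frac1T\sum_{t=1}^T\|\delta\|_t^2\le L(\theta).
\end{equation}

\begin{lemma}\label{lem:wqc}
The function $L$ satisfies conditions (i)--(iii) of Proposition~\ref{prop:sgd}.
\end{lemma}

\begin{proof}
(i) Every $a\in\cB_\alpha$ has $\|a\|\le\|Qe_1\|\le\lambda$. So $\|(a,0)-\theta^*\|\le2\lambda+\|b^*\|\le R$.

Conditions (ii) and (iii) are preserved by averaging, so we check them for a single term $\|\delta\|_t^2$ with $t\in\cT$. Note that $t>n$.

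(ii) Write $q=q_a$ and $q^*=q_{a^*}$. The derivative of $c/q$ in the direction $\theta-\theta^*$ is
\begin{equation}\label{eq:identity}
\frac{c-c^*}{q}-\frac{c\,(q-q^*)}{q^2}=\frac{q^*}{q}\Big(\frac cq-\frac{c^*}{q^*}\Big).
\end{equation}
Decompose $\delta=(d-d^*)e_1+u$, where $u=(c/q-c^*/q^*)(S)\,e_1$. By~\eqref{eq:identity}, the derivative of $\delta$ in the same direction is $(d-d^*)e_1+q^*(S)Q^{-1}u$. Both $u$ and $q^*(S)Q^{-1}u$ have first coordinate zero, so Lemma~\ref{lem:passive} gives
\[
\big\langle\nabla\|\delta\|_t^2,\ \theta-\theta^*\big\rangle
=2(d-d^*)^2+2\ip{u,\,q^*(S)Q^{-1}u}_t\ge2\tau\|\delta\|_t^2 .
\]

(iii) We have $\|r(\theta)\|_t^2=d^2+\|Q^{-1}c(S)e_1\|_t^2$, and $\|c(S)e_1\|_t=\|c\|$ because $t>n$. By Lemma~\ref{lem:passive},
\begin{equation}\label{eq:rb}
\lambda^{-1}\|b\|\le\|r(\theta)\|_t\le\lambda\|b\| .
\end{equation}
If $\|b\|\ge R\ge\lambda^2\|b^*\|$, this gives $\|r(\theta)\|_t\ge\|r(\theta^*)\|_t$. Since $r$ is linear in $b$,
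\[
\big\langle\nabla_b\|\delta\|_t^2,\ b\big\rangle=2\ip{\delta,r(\theta)}_t
=\|\delta\|_t^2+\|r(\theta)\|_t^2-\|r(\theta^*)\|_t^2\ge\|\delta\|_t^2 .\qedhere
\]
\end{proof}

\section{Learning acquiescent systems from samples}\label{sec:learn}

We can now state and prove the main theorem. The two algorithms below are Algorithms~1 and~2 of~\cite{HMR}. Let $P$ be the coordinate projection onto the window $\cT$.

\begin{algo}\label{alg:sgd}
Start from $\theta_1=0$, or from any other point of $\cK$ with $\|b\|\le1$. For $k=1,\dots,N$, let $(x,y)$ be the $k$-th sample and set
\[
\theta_{k+1}=\Pi_\cK\big(\theta_k-\eta\nabla\ell(\theta_k)\big),
\qquad\text{where}\quad
\ell(\theta)=\tfrac1m\|P(M(\theta)x-y)\|^2 .
\]
Return $\hat\theta$ chosen uniformly from $\theta_1,\dots,\theta_N$.
\end{algo}

The point $0$ lies in $\cK$ because $1=q_{a^*}(0)\in\cC$, as we saw in the proof of Lemma~\ref{lem:passive}.

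\begin{theorem}\label{thm:main}
Let the true system be $\alpha$-acquiescent, let $T\ge4n$, and let $W\ge W_{T/4}$. With a suitable constant learning rate, Algorithm~\ref{alg:sgd} satisfies
\[
\E f(\hat\theta)-f(\theta^*)\le\E L(\hat\theta)\le
O\bigg(\frac{n^2}{N}+\sqrt{\frac{n^2(\sigma^2+W)}{TN}}\bigg).
\]
\end{theorem}

This gives~\eqref{eq:HMR} whenever $W=O(n^3)$. The statement in~\cite{HMR} leaves the size of the initial states implicit. Its proof (Lemma~C.2 there) takes $|w_t|\le e^{-\Omega((1-\alpha)T)}$ on the window. In that case $W=O(1/(1-\alpha))$, which is a constant in the notation of that paper, so Theorem~\ref{thm:main} contains \cite[Theorem~5.1]{HMR}. Lemma~\ref{lem:transient} below bounds $W$ in terms of $\|h\|$.

\begin{algo}\label{alg:blocks}
Fix an integer constant $\beta\ge8$. Cut each sequence into $\lfloor T/(\beta n)\rfloor$ consecutive blocks of length $\beta n$, and run Algorithm~\ref{alg:sgd} on the blocks in order.
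\end{algo}

\begin{corollary}\label{cor:blocks}
Let the true system be $\alpha$-acquiescent, let $T\ge\beta n$, and let $W\ge W_{\beta n/4}$. Suppose the inputs are independent.\footnote{Pairwise independence is not enough for Algorithm~\ref{alg:blocks}. Take $N=1$, and let input $j$ of block $k$ be $\epsilon_k\chi_j$, where the $\epsilon_k$ and $\chi_j$ are independent random signs. With probability $2^{1-\beta n}$ every block is constant. The systems $y_t=x_t$ and $y_t=x_{t-1}$ then agree on all windows, however large $T$ is.} With a suitable constant learning rate, Algorithm~\ref{alg:blocks} satisfies
\[
\E f(\hat\theta)-f(\theta^*)\le O\bigg(\frac{n^3}{TN}+\sqrt{\frac{n^2(\sigma^2+n+W)}{TN}}\bigg).
\]
For $W=O(n^3)$, this is $O\big(\sqrt{(n^5+\sigma^2n^2)/(TN)}\big)$.
\end{corollary}

It remains to check that the stochastic gradient meets the requirements of Proposition~\ref{prop:sgd}.

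\begin{lemma}\label{lem:moment}
Fix $\theta\in\cK$ and the initial state of a sample, and let $\nu=(\sigma^2+\|Pw\|^2)/T$. Then $\E\nabla\ell(\theta)=\nabla L(\theta)$, and
\[
\E\|\nabla_b\ell(\theta)\|^2\le O(n)\,(L(\theta)+\nu),\qquad
\E\|\nabla_a\ell(\theta)\|^2\le O(n^2)\,\|b\|^2\,(L(\theta)+\nu).
\]
\end{lemma}

\begin{proof}
The residual is $M(\theta)x-y=\Delta x-w-\xi$, so $\E\ell=L+\|Pw\|^2/m+\sigma^2$ for every $\theta$. As $\ell$ is a polynomial in $\theta$, we may differentiate under the expectation. This gives the first claim.

Let $\partial$ be the derivative in one coordinate of $\theta$, and let $J=\partial M$. Then
$\partial\ell=\frac2m\ip{PJx,\ \Delta x-w-\xi}$.
Put $X=\|x\|^2/T$ and $Y=\|P\Delta x\|^2/m$, so that $\E X=1$ and $\E Y=L$. Split the inner product into its three terms. Apply Cauchy--Schwarz to the first two, and average the square of the third over $\xi$. Since $T/m\le4/3$, we get
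\begin{equation}\label{eq:cs}
\E_\xi(\partial\ell)^2\le\frac{12}{m^2}\|Jx\|^2\big(\|P\Delta x\|^2+\|Pw\|^2+\sigma^2\big)\le22\,\|J\|^2X\,(Y+\nu).
\end{equation}
Cauchy--Schwarz in each row of $\Delta$ gives $Y\le LTX$. Hence $XY\le2Y+LT(X-1)^2$: this is clear if $X\le2$, and otherwise $(X-2)Y\le LTX(X-2)\le LT(X-1)^2$. By pairwise independence, $\E(X-1)^2\le\kappa/T$. So $\E XY\le(2+\kappa)L$, and
\[
\E(\partial\ell)^2\le O(1)\,\|J\|^2(L+\nu).
\]
For the coordinates $d$, $c_j$ and $a_j$, the matrix $J$ is $I$, $S^jQ^{-1}$ and $-S^jQ^{-2}c(S)$, respectively. By Lemma~\ref{lem:passive} and $\|c(S)\|\le\sum_j|c_j|$, their norms are at most $1$, $\lambda$ and $\lambda^2\sqrt n\,\|b\|$. Sum over the coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cF_k$ be generated by the first $k-1$ samples and the first $k$ initial states. By Lemmas~\ref{lem:wqc} and~\ref{lem:moment}, Proposition~\ref{prop:sgd} applies with $\Gamma=O(n^2)$ and $\bar\nu=(\sigma^2+W)/T$. It supplies the learning rate and the bound on $\E L(\hat\theta)$. The other inequality is~\eqref{eq:fL}.
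\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blocks}]
There are at least $TN/(2\beta n)$ blocks. The inputs and noise of each are independent of its past, so the blocks are samples in the sense of Section~\ref{sec:prelim}. In a block that starts at time $t_0$, the transient at time $t\ge t_0$ is $w_t+\sum_{s<t_0}r(\theta^*)_{t-s+1}x_s$. By~\eqref{eq:rb}, its second moment is at most $\E w_t^2+\lambda^2\|b^*\|^2$. So Theorem~\ref{thm:main} applies to the blocks with $W+O(n)$ in place of $W$. It gives the stated bound for $\E L(\hat\theta)$, where $L$ is now the average of $\|\delta\|_t^2$ over $\beta n/4<t\le\beta n$.

We must return to horizon $T$. With $u$ as in the proof of Lemma~\ref{lem:wqc}, the vector $p=q(S)q^*(S)u=(cq^*-c^*q)(S)e_1$ vanishes after coordinate $2n+1$. For $t>2n$, Lemma~\ref{lem:passive} therefore gives
\[
\|u\|_T\le\lambda^2\|p\|_T=\lambda^2\|p\|_t\le\lambda^4\|u\|_t .
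\]
As $\beta\ge8$, it follows that $f(\theta)-f(\theta^*)\le\|\delta\|_T^2\le\lambda^8L(\theta)$ on $\cK$. The last claim holds because $TN\ge n$ implies $n^3/(TN)\le\sqrt{n^5/(TN)}$.
\end{proof}

\begin{remark}
For independent inputs, both factors $n^2$ in Theorem~\ref{thm:main} improve to $n$. In that case $\E\ip{u,x}^4\le3\kappa\|u\|^4$ for every $u$. Each row of $J$ has norm at most $\|Je_1\|$, so by Jensen and Cauchy--Schwarz,
\[
\E\Big(\frac1m\ip{PJx,\Delta x}\Big)^2\le\frac1m\sum_{t\in\cT}\E\big[(Jx)_t^2(\Delta x)_t^2\big]\le3\kappa\|Je_1\|^2L .
\]
For the other two terms of~\eqref{eq:cs}, use $\E\|Jx\|^2\le T\|Je_1\|^2$. Since $\|Je_1\|\le\lambda^2\|b\|$ for the coordinates $a_j$, we may take $\Gamma=O(n)$.
\end{remark}

\subsection{The size of the transient}

The last lemma is needed only to express $W$ through the initial states. It shows that $W=O(n^3)$ for initial states of norm $O(n)$. When $\alpha<1$, Theorem~\ref{thm:main} gives~\eqref{eq:HMR} even for norms as large as $n\,\alpha^{n-T/4}$.

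\begin{lemma}\label{lem:transient}
For $s\ge n$, we have $\sum_{t>s}w_t^2\le n\lambda^4\alpha^{2(s-n)}\|C\|^2\|h\|^2$.
\end{lemma}

\begin{proof}
Run the true system~\eqref{eq:canonical} with zero input from $h=(v_{1-n},\dots,v_0)$, and let $u=(\alpha^{-t}v_t)_{1-n\le t\le T}$. The polynomial $q^*(z/\alpha)$ has its coefficient vector in $\cB_1$, so Lemma~\ref{lem:passive} applies to $\tilde Q=q^*(S/\alpha)$ with $S$ of size $T+n$. By the recursion, $\tilde Qu$ vanishes after its first $n$ coordinates. Hence
\[
\|u\|\le\lambda\|\tilde Qu\|=\lambda\|\tilde Qu\|_n\le\lambda^2\|u\|_n\le\lambda^2\|h\|.
\]
Finally, $w_t^2\le\|C\|^2(v_{t-n}^2+\dots+v_{t-1}^2)$, so
$\sum_{t>s}w_t^2\le n\|C\|^2\sum_{t>s-n}v_t^2\le n\|C\|^2\alpha^{2(s-n)}\|u\|^2$.
\end{proof}

\end{document}
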